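# How Much Can Additional Queries Help? A Three-Halves Law for Time-Varying Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauduit, Berthier and Simonetto proposed to supplement bandit feedback with a few additional noisy queries in order to track a time-varying function of bounded RKHS norm. We ask how much such queries can help, whatever the model of time variation. Our only temporal assumption is that the model is closed under shrinking the amplitude of the objective. Let $\rho_0$ be its minimax average regret over $T$ rounds of pure bandit feedback. For the squared exponential kernel, we prove that with $N$ additional queries, at most $Q$ per round, the average regret is still at least
$$\frac{\rho_0^{3/2}}{\sqrt{1+\min\{Q,\ N/(\rho_0T)\}}},\tag{1}$$
up to logarithmic factors. In particular, $\mathcal O(T)$ additional queries never turn linear regret into no-regret. We also construct models attaining (1) in every regime. In these models, a number of queries independent of $T$ already lowers the average regret from $\rho_0$ to $\mathcal O(\rho_0^{3/2})$.

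## 1 Introduction

A learner who optimizes a changing function from noisy evaluations must keep gathering information, because its data go out of date. Under bandit feedback, every evaluation is also a decision, so information is paid for in regret.

Mauduit, Berthier and Simonetto [1] relax this constraint by letting the learner ask an expert for further evaluations, at no cost in regret. Their algorithm SparQ-GP-UCB makes polylogarithmically many such queries in every round. Its windowed version, W-SparQ-GP-UCB, makes $o(T)$ queries in total. Both are designed to obtain no-regret when bandit feedback cannot.

This raises a question that does not depend on a particular drift model. *If we know only how hard a time-varying problem is under bandit feedback, how much easier can a given budget of additional queries make it?* Counting observations does not settle it. A query is free where a play would be expensive, and several queries can inspect one $f_t$, which a bandit learner sees only once.

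In this work, we answer the question up to logarithmic factors. We give two reductions that remove the additional queries from an arbitrary policy, and we show that neither can be improved.

### 1.1 Related work

Regret bounds for time-varying objectives are usually tied to one temporal model, such as a variation budget [2] or a Markovian Gaussian process [3, 4]. Min and Russo [5] obtain bounds of much greater generality, in terms of the entropy rate or the rate-distortion function of the optimal action process. Their results do not compare different query budgets.

Query budgets have likewise been studied model by model. For drift exponent $\alpha>1$, Theorem 18 of [1] states that no-regret requires $N\gg T^{\alpha/(\alpha+1)}$. Li and Li [6] find the dynamic regret under a variation budget when feedback is rationed. Bacchiocchi et al. [7] find the static regret when an oracle reveals the best arm in a limited number of rounds. We know of no earlier comparison of dynamic regret with and without noisy additional queries that holds across temporal models.

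The closest reductions come from online classification, where Auer and Long [8] and Filmus et al. [9] aggregate copies of a full-information learner that guess the missing labels. There, feedback is noiseless and guesses are needed only after mistakes. Here every observation must be guessed, and doing so directly costs linear regret. We credit our other tools where they are used.

### 1.2 Contributions

1. **Total budget.** We bound the benefit of $N$ queries placed arbitrarily (Theorem 5). Whenever bandit feedback forces linear regret, no-regret requires $N/T\to\infty$.
2. **Per-round budget.** We bound the benefit of $Q$ queries in every round (Theorem 10). For example, if the budget of SparQ-GP-UCB allows regret $\tilde{\mathcal O}(\sqrt T)$ on a model, then bandit feedback allows $\tilde{\mathcal O}(T^{2/3})$.
3. **Sharpness.** One construction matches both bounds (Theorem 12). It queries only previously played points, as the algorithms of [1] do.

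| Budget ($Q\ge1$) | Smallest possible average regret | Lower bound | Attained |
|---|---|---|---|
| $N\le\rho_0T$ | $\rho_0^{3/2}$ | Thm. 5 | Thm. 12 |
| $\rho_0T\le N\le Q\rho_0T$ | $\rho_0^2\sqrt{T/N}$ | Thm. 5 | Thm. 12 |
| $N\ge Q\rho_0T$ | $\rho_0^{3/2}/\sqrt Q$ | Thm. 10 | Thm. 12 |

*Table 1. The three regimes, up to logarithmic factors. The matching examples require $N$ and $T$ to exceed fixed polynomials in $Q/\rho_0$.*

## 2 Problem setting

### 2.1 Assumptions on the objective

Let $\mathcal D\subset\mathbb R^d$ be compact with at least two points. Let $k(x,x')=\exp(-\|x-x'\|^2/2l^2)$, and let $\mathbb B$ be the unit ball of its RKHS on $\mathcal D$. An objective is a sequence $f=(f_1,\dots,f_T)\in\mathbb B^T$, so $|f_t|\le1$. Constants $c,C>0$ depend only on $\mathcal D$ and $l$ and may change from line to line.

In round $t$, the learner plays $x_t$ and observes $y_t=f_t(x_t)+\epsilon_t$. It may also query $f_t$ at adaptively chosen points, before or after playing. All noises are independent $\mathcal N(0,1)$. An *$(N,Q)$-policy* makes at most $N$ additional queries in total and at most $Q$ per round. A *bandit policy* makes none. We write
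$$\Delta_t(x)=\max_{\mathcal D} f_t-f_t(x)\in[0,2],\qquad r(\pi,f)=\frac1T\,\mathbb E\sum_{t=1}^T\Delta_t(x_t).$$

A *model* $\mathcal M$ is a nonempty set of laws on $\mathbb B^T$, with deterministic sequences viewed as point masses. The objective is drawn independently of the noise and of the learner's randomization. We set
$$\rho(N,Q)=\inf_{(N,Q)\text{-policies }\pi}\ \sup_{P\in\mathcal M}\ \mathbb E_{f\sim P}\,r(\pi,f),\qquad\rho_0=\rho(0,0),$$
and assume $\rho_0>0$.

**Assumption 1 (Star-shaped model).** *If the law of $f$ belongs to $\mathcal M$, then so does the law of $\lambda f$ for every $0<\lambda\le1$.*

This covers variation budgets, bounds on the number of switches, Hölder conditions in time, periodicity, and upper bounds on the variance proxy of increments.

We use the kernel through the following standard approximation.

**Lemma 2 (Features).** *For $0<\delta\le1/2$, there are $m\le C\log^d(1/\delta)$, a continuous map $\phi:\mathcal D\to\mathbb R^m$ and a probability $\nu$ on $\mathcal D$ such that*
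$$\int\phi\phi^\top d\nu=I,\qquad\|\phi(x)\|^2\le m\quad\text{for all }x.$$
*The span $V$ of the coordinates of $\phi$ contains the constants, and every element of $\mathbb B$ is within $\delta$ of $V$ in the supremum norm.*

*Proof.* For multi-indices $i$, let $e_i(x)=e^{-\|x\|^2/2l^2}x^i/(l^{|i|}\sqrt{i!})$. Then $k(x,x')=\sum_ie_i(x)e_i(x')$, so $\mathbb B$ consists of the sums $\sum c_ie_i$ with $\sum c_i^2\le1$. Moreover, $\sum_{|i|\ge n}e_i(x)^2\le(\|x\|/l)^{2n}/n!$. We can therefore take $V$ spanned by $1$ and the $e_i$ with $|i|\le C\log(1/\delta)$.

For any basis $\phi$ of $V$, the Kiefer–Wolfowitz theorem [10] gives a probability $\nu$ with $\phi(x)^\top(\int\phi\phi^\top d\nu)^{-1}\phi(x)\le\dim V$ for all $x$. Orthonormalize the basis in $L^2(\nu)$. ∎

### 2.2 Aggregating advisors under bandit feedback

Both reductions use EXP4 [11] with the usual linear-bandit estimator [12]. Advisors are indexed by a *seed* $\omega$ with prior $\mu$. Let $H_t$ contain everything the learner has seen or drawn by the end of round $t$. Advisor $\omega$ recommends a point $a_t(\omega)$ that depends measurably on $\omega$ and $H_{t-1}$.

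**Algorithm 1 (Master).** Given $\eta>0$ and a fixed set $\mathcal T$ of rounds, do the following for each $t\in\mathcal T$.

1. Let $p_t$ be the law of $a_t(\omega)$ when $\omega$ has density proportional to $\exp\big(\eta\sum_{s\in\mathcal T,s<t}\hat f_s(a_s(\omega))\big)$ with respect to $\mu$.
2. Play $x_t\sim q_t=(1-\eta m)p_t+\eta m\,\nu$.
3. Set $\hat f_t(x)=\phi(x)^\top S_t^{-1}\phi(x_t)\,y_t$, where $S_t=\int\phi\phi^\top dq_t$.

We need a guarantee against a seed that depends on the interaction itself.

**Lemma 3.** *Fix $f$, and suppose $\eta m\le1/2$ and $\delta\le\eta^2$. Let $\omega^*$ be a random seed such that, for each $t\in\mathcal T$, the point $a_t^*=a_t(\omega^*)$ is conditionally independent of $(x_t,y_t)$ given $H_{t-1}$. Put $\mathcal K=\mathbb E\,\mathrm{KL}(\mathrm{Law}(\omega^*\mid H_T)\,\|\,\mu)$. Then*
$$\mathbb E\sum_{t\in\mathcal T}\big(f_t(a_t^*)-f_t(x_t)\big)\le\frac{\mathcal K}{\eta}+12\eta mT.$$

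*Proof.* Write $\mathbb E_t$ for expectation given $H_{t-1}$. Set $s_t(x)^2=\phi(x)^\top S_t^{-1}\phi(x)$ and $u_t(x)=\eta\,\phi(x)^\top S_t^{-1}\phi(x_t)$. Since $S_t\succeq\eta mI$ and $q_t\ge p_t/2$,
$$s_t^2\le1/\eta,\qquad|u_t|\le1,\qquad\mathbb E_tu_t^2=\eta^2s_t^2,\qquad\int s_t^2\,dp_t\le2m.$$
The estimator is unbiased for functions in $V$. Applying Cauchy–Schwarz to the approximation error gives
$$|\mathbb E_t\hat f_t(x)-f_t(x)|\le\delta(1+s_t(x))\le2\eta.\tag{2}$$

For $|u|,|z|\le1$, we have $\mathbb Ee^{u(z+\epsilon_t)}=e^{uz+u^2/2}\le1+uz+3u^2$. Using $\log z\le z-1$, then (2) and the definition of $q_t$,
$$\mathbb E_t\log\int e^{\eta\hat f_t}dp_t\le\eta\int\mathbb E_t\hat f_t\,dp_t+6\eta^2m\le\eta\,\mathbb E_tf_t(x_t)+10\eta^2m.$$
The logarithms telescope to $\log\int\exp(\eta\sum_t\hat f_t(a_t(\omega)))\,d\mu$. By the Donsker–Varadhan inequality, applied given $H_T$, the expectation of this quantity is at least $\eta\,\mathbb E\sum_t\hat f_t(a_t^*)-\mathcal K$. Finally, conditional independence and (2) give $\mathbb E\hat f_t(a_t^*)\ge\mathbb Ef_t(a_t^*)-2\eta$. ∎

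## 3 Removing the additional queries

The objectives $f$ and $\lambda f$ have the same maximizers, but observations of $\lambda f$ are close to pure noise and hence easier to imitate. Both reductions exploit this by simulating the given policy on $\lambda f$.

### 3.1 A bounded total budget

**Algorithm overview.** Let $\pi$ be an $(N,\infty)$-policy. A seed consists of the internal randomization $U$ of $\pi$ and independent standard Gaussians $\xi_1,\dots,\xi_T,\zeta_1,\dots,\zeta_N$. The advisor runs $\pi$ as follows:

- its $j$-th additional query receives the answer $\zeta_j$;
- its $t$-th play receives the feedback $\lambda y_t+\sqrt{1-\lambda^2}\,\xi_t$.

Let $\pi'$ be Algorithm 1 with these advisors. The real observation $y_t$ is reused even though it was made at a different point. This costs little, because two nearly optimal points have nearly equal values.

**Proposition 4.** *If $\eta m\le1/2$, $\delta\le\eta^2$ and $0<\lambda\le\sqrt\eta/2$, then for every $f$,*
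$$r(\pi',f)\le\frac{3\,r(\pi,\lambda f)}{\lambda}+\frac{\lambda^2N}{\eta T}+24\eta m.$$

*Proof.* Draw $(U,\xi',\zeta')\sim\mu$ independently of the real interaction. Run $\pi$ against $\lambda f$ with randomization $U$, using the noise $\lambda\epsilon_t+\sqrt{1-\lambda^2}\,\xi_t'$ for play $t$ and the noise $\zeta_j'$ for query $j$. These noises are independent standard Gaussians. The resulting plays $a_t^*$ therefore satisfy
$$\frac1T\,\mathbb E\sum_t\Delta_t(a_t^*)=\frac{r(\pi,\lambda f)}\lambda=:r^*.$$

If query $j$ of this run is made in round $t_j$ at the point $z_j$, put $\zeta_j^*=\zeta_j'+\lambda f_{t_j}(z_j)$. If it is never made, put $\zeta_j^*=\zeta_j'$. Also put
$$\xi_t^*=\xi_t'+\frac{\lambda\,(f_t(a_t^*)-f_t(x_t))}{\sqrt{1-\lambda^2}}.$$
By induction, the advisor $\omega^*=(U,\xi^*,\zeta^*)$ reproduces this run. Its recommendation $a_t^*$ is a function of $(U,\xi',\zeta',\epsilon_1,\dots,\epsilon_{t-1})$, so the independence condition of Lemma 3 holds.

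Given $H_T$, reveal $U$ and then the other coordinates of $\omega^*$ in their order of use. Each is a unit-variance Gaussian whose mean is determined by what precedes it. The chain rule for KL divergence gives
$$\mathcal K\le\frac{\lambda^2N}{2}+\lambda^2\,\mathbb E\sum_t\big(f_t(a_t^*)-f_t(x_t)\big)^2\le\frac{\lambda^2N}2+2\lambda^2T(r^*+r'),$$
where $r'=r(\pi',f)$. The last step uses $(a-b)^2\le2(a+b)$ for gaps $a,b\in[0,2]$. Since $2\lambda^2/\eta\le1/2$, Lemma 3 yields
$$r'-r^*\le\frac{r^*+r'}2+\frac{\lambda^2N}{2\eta T}+12\eta m.$$
Rearranging proves the claim. ∎

**Theorem 5 (Total budget).** *Under Assumption 1,*
$$\rho(N,\infty)\ge\frac{c}{\log^{d/2}(8/\rho_0)}\cdot\frac{\rho_0^2}{\sqrt{\rho_0+N/T}}.$$

*Proof.* Take $\eta=c\rho_0/\log^d(8/\rho_0)$ and $\delta=\eta^2$, with $c$ small enough that $24\eta m\le\rho_0/3$. Set $\lambda^2=\eta\rho_0/(4(\rho_0+N/T))$. Integrate Proposition 4 against $P\in\mathcal M$, use Assumption 1, and take the infimum over $\pi$:
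$$\rho_0\le\frac{3\rho(N,\infty)}\lambda+\frac{\rho_0}4+\frac{\rho_0}3.$$
Hence $\rho(N,\infty)\ge\lambda\rho_0/9$. ∎

**Corollary 6.** *Consider a star-shaped model of infinite sequences. If its minimax regret is $o(T)$ with $N_T=\mathcal O(T)$ additional queries, then a single bandit policy, which does not know $T$, has expected regret $o(T)$ uniformly over the model.*

*Proof.* For each large power of two $T$, choose a policy with $N_T$ queries and worst-case average regret at most $\lambda_T^2$, where $0<\lambda_T\to0$. Apply the reduction on the rounds $(T/2,T]$ with $\lambda=\eta=\lambda_T$ and $\delta=\eta^2$, treating the first $T/2$ plays as further additional queries. The proof of Proposition 4 bounds the regret on these rounds by $\lambda_TT(4+N_T/T+24m)=o(T)$. Sum over the epochs. ∎

**Remark 7 (The uncertainty injection model).** Read the variance in Assumption 2 of [1] as an upper bound on a sub-Gaussian variance proxy. The assumptions of [1] then define a star-shaped model. By Corollary 6, its linear bandit lower bound (Proposition 7 there) and its guarantee for W-SparQ-GP-UCB (Theorem 15 there) cannot both hold for that model. Which one fails depends on the requirement that $(f_s(x)-f_t(x))_{s<t}$ be independent for every $t$.

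Without this requirement, the model contains $f_t=\pm g$ with independent signs, for a small nonconstant $g$. Any policy that queries after playing then has linear regret.

With it, write $X_t=f_t(x)$. For $t\ge3$, independence at times $t$ and $t+1$ gives
$$0=\mathrm{Cov}(X_1-X_t,\,X_2-X_t)=\mathrm{Var}(X_t-X_{t+1}).$$
The increments are centered, so the objective is static from round 3 on. This remark does not concern the different experiment in which the stored observations themselves deteriorate.

### 3.2 A bounded budget per round

With $Q$ queries in every round, Theorem 5 gives only about $\rho_0^2/\sqrt Q$. To reach the exponent $3/2$, we replace frequent observations of $\lambda f$ by observations of $f$ in a fraction of order $\lambda^2Q$ of the rounds. We use these to estimate statistics of the policy's next play, and then turn the statistics into a good point.

**Estimating statistics.** The next lemma uses a Poisson product estimator, a device familiar from unbiased simulation [13]. It is motivated by the "less noisy" comparison between erasure channels and contracting channels [14]. We write $\partial_\psi$ for the derivative along a vector $\psi$.

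**Lemma 8.** *Let $h:\mathbb R^n\to[-1,1]$ be measurable, and let $G(\theta)=\mathbb Eh(\theta+\kappa Z)$ with $Z\sim\mathcal N(0,I)$ and $\kappa>0$. Let $\{\psi_j\}$ be a Poisson process on $\mathbb R^n$ whose finite intensity $\Pi$ satisfies*
$$\int\psi\,d\Pi=\theta,\qquad\Gamma:=\int\psi\psi^\top d\Pi\preceq\kappa^2I.$$
*Then $\hat G=\big[\prod_j(1+\partial_{\psi_j})G\big](0)$ satisfies $\mathbb E\hat G=G(\theta)$ and $\mathbb E\hat G^2\le1$.*

*Proof.* For $h_w(y)=e^{i\langle w,y\rangle}$, the estimator is $\hat G_w=e^{-\kappa^2\|w\|^2/2}\prod_j(1+i\langle w,\psi_j\rangle)$. The identity $\mathbb E\prod_j(1+u(\psi_j))=\exp\int u\,d\Pi$ shows that it is unbiased and that
$$\mathbb E\,\hat G_w\overline{\hat G_{w'}}=\exp\Big(i\langle w-w',\theta\rangle-\tfrac{\kappa^2}2(\|w\|^2+\|w'\|^2)+w^\top\Gamma w'\Big).$$
This equals $\mathbb E\,h_w(\theta+\kappa Z)\overline{h_{w'}(\theta+\kappa Z')}$, where $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\Gamma/\kappa^2$. Such vectors exist because $0\preceq\Gamma\preceq\kappa^2I$. By linearity and Cauchy–Schwarz, for every finite linear combination $h$ of the $h_w$, the estimator is unbiased and
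$$\mathbb E|\hat G|^2\le\mathbb E|h(\theta+\kappa Z)|^2.$$

These combinations are dense in $L^2(\mathcal N(\theta,\kappa^2I))$. Along a sequence converging to a general $h$, the estimators are Cauchy in $L^2$. They also converge pointwise to $\hat G$. Indeed, for fixed $\{\psi_j\}$, the map $h\mapsto\hat G$ integrates $h$ against a polynomial times the density of $\mathcal N(0,\kappa^2I)$, and is therefore continuous on that space. Both conclusions pass to the limit. ∎

**From statistics to a point.** Estimating the mean of $\phi$ to additive accuracy would be too expensive. We instead obtain a multiplicative guarantee by outlier removal and rescaling, following the method of Blum et al. [15] and Dunagan and Vempala [16]. For the features of Lemma 2, put
$$\Lambda=\log(1/\delta),\qquad K=\lceil6m\Lambda\rceil,\qquad\beta=\frac1{18mK}.$$

**Lemma 9.** *Let $P$ be an unknown law on $\mathcal D$. Suppose an oracle returns $\int g\,dP$ within $\beta/m$ for any measurable $g:\mathcal D\to[-1,1]$. With at most $(K+1)m^2$ adaptive calls, one can find $z\in\mathcal D$ such that every nonnegative $F\in V$ satisfies*
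$$F(z)\le\beta^{-1}\int F\,dP+\delta\beta^{-1/2}\|F\|_{L^2(\nu)}.$$

*Proof.* We maintain a set $\mathcal X$ and an invertible matrix $A$ such that
$$\|A\phi\|\le1\text{ on }\mathcal X,\qquad\delta\|A\|_{\mathrm{Frob}}\le1.\tag{3}$$
Initially $\mathcal X=\mathcal D$ and $A=I/\sqrt m$. At each step, use $m^2$ calls to obtain a symmetric estimate, within $\beta$ in operator norm, of
$$W=\int_{\mathcal X}A\phi\phi^\top A^\top dP+\delta^2AA^\top.$$
Stop if the smallest eigenvalue of the estimate is at least $2\beta$. Otherwise, a corresponding unit eigenvector $e$ satisfies $e^\top We\le3\beta$. Remove from $\mathcal X$ the points where $(e^\top A\phi)^2>1/(3m)$. Their mass is at most $9m\beta$ by Markov's inequality. Then replace $A$ by
$$(1+1/m)^{-1/2}(I+ee^\top)A.$$

Both parts of (3) are preserved, since $\|(I+ee^\top)y\|^2=\|y\|^2+3(e^\top y)^2$ and $3\delta^2\|A^\top e\|^2\le9\beta\le1/m$. Each update multiplies $\det A$ by at least $2\exp(-1/2)>1.2$. The determinant starts at $m^{-m/2}$ and, by (3), never exceeds $\delta^{-m}m^{-m/2}$. There are thus at most $K$ updates, which remove mass at most $1/2$. Output any $z$ in the final set $\mathcal X$.

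At termination, $W\succeq\beta I$. Write $F=w^\top A\phi$, so that $0\le F\le\|w\|$ on $\mathcal X$ and $\|A^\top w\|=\|F\|_{L^2(\nu)}$. Then
$$\beta\|w\|^2\le w^\top Ww\le\|w\|\int F\,dP+\delta^2\|F\|_{L^2(\nu)}^2.$$
Solving this inequality for $\|w\|\ge F(z)$ gives the claim. ∎

**Theorem 10 (Per-round budget).** *Under Assumption 1, with $b=Q+1$,*
$$\rho(\infty,Q)\ge\frac{c}{\log^{8d+3}(8bT/\rho_0)}\cdot\frac{\rho_0^{3/2}}{\sqrt{b}}.$$

*Proof.* Take $\delta=c_0(\rho_0/bT)^3$ for a small constant $c_0$.

By the median-of-means method, $C(m/\beta)^2\Lambda$ independent unbiased estimates of variance at most $1$ answer one oracle call of Lemma 9 with failure probability at most $\delta/((K+1)m^2)$. Let $L\le Cm^9\Lambda^4$ be the number of estimates needed for all the calls. Set
$$\bar p=\frac{\rho_0}{27m},\qquad p=\frac{\bar p}L,\qquad\lambda^2=\frac p{2bm},\qquad\eta=\frac{\bar p}{2m}.$$
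Both $m$ and $1/\beta$ are polylogarithmic in $1/\delta$. For $c_0$ small, we therefore have $\delta\le\eta^2$ and
$$20\,\beta^{-1}\sqrt{mbT}\,\delta\le\rho_0/3.\tag{4}$$

Fix an $(\infty,Q)$-policy $\pi$ and an objective $f$. Let $\theta_s=\int f_s\phi\,d\nu$ and $\tilde f_s=\theta_s^\top\phi$. Lemma 2 gives $\|\tilde f_s-f_s\|_\infty\le2\sqrt m\,\delta$. Let $P_t$ be the law of the $t$-th play of $\pi$ against $\lambda\tilde f$.

*Step 1: a Gaussian representation.* Take independent vectors $Y_{s,i}\sim\mathcal N(\theta_s,I/(\lambda^2m))$ for $i\le b$. The variable $\lambda\phi(x)^\top Y_{s,i}$ has mean $\lambda\tilde f_s(x)$ and variance at most $1$. After adding independent noise, it simulates the $i$-th evaluation of round $s$, wherever that evaluation is made.

The averages $b^{-1}\sum_iY_{s,i}$ are sufficient for $\theta=(\theta_1,\dots,\theta_t)$. Hence, for $|g|\le1$,
$$\int g\,dP_t=\mathbb Eh(\theta+\kappa Z),\qquad\kappa^2=\frac1{\lambda^2bm}=\frac2p,$$
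where $|h|\le1$ and $h$ does not depend on $f$.

*Step 2: an idealized learner.* A *Poisson sample* evaluates each $f_s$ at an independent Poisson$(p)$ number of points drawn from $\nu$. To an observation $(x,y)$ of round $s\le t$, associate the vector of $\mathbb R^{mt}$ with $\phi(x)y/p$ in block $s$ and zeros elsewhere. These vectors form a Poisson process with first moment $\theta$. Its second moment is at most $(2/p)I$, because $\mathbb E[y^2\mid x]\le2$. By Lemma 8, each sample gives an unbiased estimate of $\int g\,dP_t$ with variance at most $1$.

The idealized learner collects $L$ independent Poisson samples. For each $t$, it applies Lemma 9 to $P_t$ and obtains a point $z_t$. It uses a different batch of samples for each call, and outputs an arbitrary point if the procedure fails. The same samples serve for all $t$. For each fixed $t$, all answers are accurate with probability at least $1-\delta$.

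The function $F=\max\tilde f_t-\tilde f_t$ is a nonnegative element of $V$, within $4\sqrt m\,\delta\le2$ of $\Delta_t$. By Pinsker's inequality, the runs of $\pi$ against $\lambda f$ and $\lambda\tilde f$ are within $\sqrt{mbT}\,\delta$ in total variation. Lemma 9 and (4) now give
$$\frac1T\sum_t\mathbb E\Delta_t(z_t)\le\frac{r(\pi,\lambda f)}{\beta\lambda}+\frac{\rho_0}3.\tag{5}$$

*Step 3: a bandit learner.* The idealized learner needs $n_t\sim\mathrm{Poisson}(\bar p)$ evaluations in round $t$. The bandit policy $\pi'$ draws all their times and locations in advance. When $n_t\ge1$, it plays the first requested location. These rounds contribute at most $2\bar p$ to its average regret.

The number of missing evaluations is $N'=\sum_t(n_t-1)_+$. Since $(n-1)_+\le n(n-1)/2$, we have $\mathbb EN'\le\bar p^2T/2$.

On the rounds with $n_t=0$, the policy runs Algorithm 1 with prior $\mu=\mathcal N(0,I_{N'})$. Advisor $\omega$ computes $z_t$ with $\omega$ in place of the missing answers. Condition on the schedule, and let $\omega^*$ consist of the true missing values plus independent standard Gaussian noise. This seed is independent of the real interaction, and $\mathcal K\le N'/2$. Lemma 3 and (5) yield
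$$r(\pi',f)\le\frac{r(\pi,\lambda f)}{\beta\lambda}+\frac{\rho_0}3+2\bar p+\frac{\bar p^2}{4\eta}+12\eta m\le\frac{r(\pi,\lambda f)}{\beta\lambda}+\frac{2\rho_0}3.$$
By Assumption 1, $\rho(\infty,Q)\ge\beta\lambda\rho_0/3$. Finally, $1/(\beta\lambda)\le Cm^{15/2}\Lambda^3\sqrt{b/\rho_0}$ and $m\le C\Lambda^d$. ∎

Theorems 5 and 10 together prove (1).

## 4 Sharpness in all three regimes

We build an objective whose late maximizers are determined by a long message. The message is written earlier, in one of $J$ time blocks, and the other blocks are decoys. A short preamble identifies the right block, but it can be read only with two evaluations per round. A bandit learner must search all the blocks, while a learner with additional queries reads only one.

### 4.1 Construction

We use a randomized code of the kind introduced for the wiretap channel of type II [17].

**Lemma 11.** *For integers $M\ge J\ge50$, there are words $\chi(w,u)\in\{\pm1\}^{JM}$, indexed by $w\in\{\pm1\}^M$ and $u\in\{1,\dots,4^M\}$, such that:*

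*(i) for every $w$ and uniform $u$, any prescribed signs at any $n\le M$ coordinates occur with probability at least $2^{-n-1}$;*

*(ii) for $50M\le n\le JM$, any two words with distinct indices differ in at least $n/4$ of their first $n$ coordinates.*

*Proof.* Draw all words independently and uniformly. By Chernoff's inequality and a union bound, (i) fails with probability at most $2^M(2JM+1)^Me^{-2^M/8}<1/2$. By Hoeffding's inequality, (ii) fails with probability at most $64^M\sum_{n\ge50M}e^{-n/8}<1/2$. ∎

Translate $\mathcal D$ so that it contains $0$, and recall that $e_0(x)=k(x,0)$. Let $v(x)=c_1\|x\|^2e_0(x)$, with maximum $\bar v>0$ on $\mathcal D$ attained at $x^+$. Given integers $J\ge50$ and $Q\ge1$, put
$$T_1=\lceil C_0(QJ)^6\rceil,\qquad M=\lfloor T/(4J^2)\rfloor,$$
where $C_0$ is a large constant and $T\ge(QJ)^2T_1$.

Draw $j\in\{1,\dots,J\}$, $w$, $u$ and phases $U_t\in[0,2\pi)$ independently and uniformly. The objective has three consecutive phases, after which $f_t=0$.

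- **Preamble** ($T_1$ rounds). With $\vartheta=\arccos(j/J)$,
$$f_t(x)=c_1e_0(x)\cos\big(\vartheta\langle x,x^+\rangle/\|x^+\|^2+U_t\big).$$
- **Library** ($J$ blocks of $JM$ rounds). Here $f_t=-(2+s_t)v/3$. In block $j$, the signs $s_t$ spell $\chi(w,u)$. Elsewhere they are independent and uniform.
- **Payoff** ($M$ segments of $J^2$ rounds). In segment $i$, $f_t=w_iv/J$.

The coefficients of $e_0(x)e^{\mathrm i\langle a,x\rangle}$ in the expansion of Lemma 2 have squared norm $e^{l^2\|a\|^2}$. A small constant $c_1$ therefore ensures that every $f_t$ lies in $\mathbb B$ and that $\bar v\le1/2$. Let $\mathcal M$ consist of the laws of $\lambda f$ for $0<\lambda\le1$.

### 4.2 Regret with and without additional queries

**Theorem 12 (Sharpness).** *This star-shaped model satisfies $\rho_0\ge c/J$ and, for every $N\ge2T_1$,*
$$\rho(N,Q)\le\frac{CJ^{-3/2}}{\sqrt{1+\min\{Q,NJ/T\}}}.$$
*The upper bound is achieved by querying only after playing, and only at a previously played point.*

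*Proof.* **Bandit feedback.** Take $\lambda=1$ and any bandit policy. In the preamble, the fresh uniform phase makes the conditional law of each observation independent of $j$. The preamble transcript is thus independent of the rest of the objective, and we treat it as internal randomization.

In the library, playing $x$ costs at least $v(x)/3$. The two possible laws of the observation are within $v(x)/3$ in total variation. We can therefore generate the observation by first tossing a coin whose probability of heads is at most $v(x)/3$, and consulting $s_t$ only on heads. Call such a round a *look*. The expected library regret is at least the expected number of looks.

Define the *record* as the internal randomization, the auxiliary randomness of this simulation, and the signs revealed by the first $\lfloor JM/2\rfloor$ looks, or by all looks if there are fewer. Let $\mathcal E$ be the event that at most $M$ recorded looks fall in block $j$.

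As in the H-coefficient method [18], we compare with an ideal experiment in which all library signs are independent and uniform. There, the record is independent of $(j,w)$. At most $J/2$ blocks contain more than $M$ recorded looks, so $\mathcal E$ has ideal probability at least $1/2$. For fixed randomness, the looks form a decision tree on the signs. Lemma 11(i) then shows that, on $\mathcal E$, the real law of $(\text{record},j,w)$ is at least half its ideal law.

Define $\Psi(\text{record},w)=\lfloor JM/2\rfloor$ if the record contains that many looks. Otherwise, the record determines the transcript up to the end of the library, and we let $\Psi$ be the conditional expected payoff regret. The total expected regret is at least the real expectation of $\Psi$.

In the second case, flipping $w_i$ changes the law of the transcript up to the end of segment $i$ by at most $2\bar v^2$ in KL divergence, hence by at most $1/2$ in total variation. In that segment, the regrets of any point under $w_i=1$ and $w_i=-1$ sum to $\bar v/J$. For uniform $w$, each payoff round therefore costs at least $\bar v/(4J)$.

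In both cases, the average of $\Psi$ over uniform $w$ is at least $\bar vJM/4$. Consequently,
$$T\rho_0\ge\tfrac12\,\mathbb E_{\mathrm{ideal}}[\Psi\mathbf 1_{\mathcal E}]\ge\bar vJM/16\ge cT/J.$$

**Additional queries.** Set
$$n=\min\Big\{Q,\Big\lfloor\frac{N-T_1}{JM}\Big\rfloor\Big\},\qquad C_1=\frac{48}{\bar v},\qquad\lambda_0=\frac{C_1}{\sqrt{(1+n)J}}.$$

*Preamble.* Play $x^+$ in round 1. In the other preamble rounds, play $0$ and query $x^+$, obtaining $y_t$ and $y_t'$. Given $j$, these pairs are independent, have bounded fourth moments, and satisfy
$$\mathbb E[y_t^2-1]=\frac{c_1^2\lambda^2}2,\qquad\mathbb E[y_ty_t']=\frac{c_1^2\lambda^2}2\,e_0(x^+)\,\frac jJ.$$
For $C_0$ large, Chebyshev's inequality gives estimates of $\lambda^2$ and $\lambda^2j/J$ within $1/(100QJ^2)$, except with probability $(QJ)^{-2}$. We work on this event. Since $\lambda_0^2\ge1/(QJ)$, whenever $\lambda\ge\lambda_0$ the estimates determine $j$ and give $\hat\lambda$ with $|\hat\lambda-\lambda|\le\lambda/4$.

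*Library.* Play the optimal point $0$ by default, and read the estimated block as follows.

- If $n\ge1$, query $x^+$ exactly $n$ times in each of its rounds. This respects the budget and costs no regret.
- If $n=0$, play $x^+$ in its first $\min\{JM,\lceil C_1^2M/\hat\lambda^2\rceil\}$ rounds. This costs at most $\lambda_0JM$ if $\lambda<\lambda_0$, and at most $3C_1^2M/\lambda\le3\lambda_0JM$ otherwise.

*Decoding.* Replace each reading $y$ by $\tilde y=-y-2\hat\lambda\bar v/3$, and choose the word most correlated with these values.

Suppose $\lambda\ge\lambda_0$. There are then at least $C_1^2M/(2\lambda^2)$ readings, spread evenly over a prefix of length at least $50M$. Each $s_t\tilde y$ is a unit-variance Gaussian with mean at least $\lambda\bar v/6$. By Lemma 11(ii), a given wrong word disagrees with the true one on at least a quarter of the readings. It therefore wins with probability at most $\exp(-C_1^2\bar v^2M/576)=e^{-4M}$. There are $8^M$ words, so $w$ is recovered except with probability $e^{-M}$.

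*Payoff.* Play $x^+$ or $0$ according to the decoded sign. Correct decoding gives zero regret. If $\lambda<\lambda_0$, the whole phase costs at most $\lambda_0JM$ in any case.

The average regret is therefore at most
$$\frac{2T_1}T+\frac2{(QJ)^2}+2e^{-M}+\frac{4\lambda_0JM}T\le\frac{C\lambda_0}J.$$
Since $(N-T_1)/(JM)\ge2NJ/T$, we have $1+n\ge\frac12(1+\min\{Q,NJ/T\})$. This completes the proof. ∎

**Remark 13 (Tightness and interpretation).** Expression (1) increases with $\rho_0$, so Theorem 12 bounds $\rho(N,Q)$ by a constant times (1). With $Q=1$ and $N=2T_1$, a budget of $\mathcal O(J^6)$ queries gives average regret $\mathcal O(J^{-3/2})$ at arbitrarily long horizons, against $\Omega(1/J)$ without queries. By Theorem 5, no model allows a larger gain, up to logarithmic factors, until $N$ exceeds the cumulative bandit regret $\rho_0T$.

**Discussion.** Assumption 1 cannot be dropped. Keep only the law with $\lambda=1$, fix $J\ge C_1^2$, and take $Q=1$, $N=T$ and $T_1=\lceil\sqrt T\rceil$. The preamble now fails with probability $\mathcal O(1/T_1)$, and the library is read at no cost. The same proof gives $\rho(T,1)\to0$, while $\rho_0\ge c/J$.

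## 5 Conclusion

We have determined, up to logarithmic factors, the largest benefit that additional queries can bring to a star-shaped model of time-varying objectives. A linear number of queries never changes whether no-regret is achievable. A polylogarithmic number per round can lower the average regret to its $3/2$ power, and no further.

Our reductions are not computationally efficient, and finding efficient versions is open. Other directions include the sharp exponent for Matérn kernels and matching examples at shorter horizons.
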